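# Exactly Fair Cache Allocation: The Complexity of the Randomized Core

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache shared by $N$ tenants can be allocated by a lottery over its configurations. The lottery is in the *core* if no group of tenants could do better with its own share of the probability. The standard route to the core is proportional fairness (PF). The PF solution can be irrational, so algorithms approximate it, and an approximation can be blocked.

We show that the exact core is nevertheless tractable. Given rational utilities and an exact welfare-maximization oracle, a rational lottery exactly in the core can be computed in polynomial time. The same holds, with no oracle, for the weak core of divisible views with additive utilities, which includes fractional participatory budgeting.

For explicitly listed configurations and equal tenant weights, we show more. A core allocation can be found with $O(N^3)$ linear programs, whatever the sizes of the numbers. It can be found in strongly polynomial time if and only if linear programs can be solved in strongly polynomial time, with rounding down counted as an arithmetic operation. In contrast, deciding whether a tenant's PF utility exceeds a given threshold is PosSLP-hard.

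## 1 Introduction

Kunjir, Fain, Munagala and Babu [1] proposed the *randomized core* as the fairness guarantee for a multi-tenant cache. Each tenant is entitled to choose the cache contents with probability $1/N$. An allocation is fair if no coalition gains by leaving with its entitlements. They proved that the PF allocation is in the core, and they approximated it using a subroutine that maximizes weighted welfare.

The guarantee and the algorithm concern different allocations. To see the gap, consider four tenants and a cache that holds one of three views.

| Tenant | $R$ | $S$ | $P$ |
|---|---|---|---|
| A | 1 | 0 | 0 |
| B | 0 | 1 | 0 |
| C | 2 | 1 | 0 |
| D | 0 | 0 | 1 |

*Table 1: Utilities of the cached views.*

**Scenario 1: Compute PF exactly.** The solution is $(x_R,x_S,x_P)=(\sqrt3,\,3-\sqrt3,\,1)/4$, which is irrational.

**Scenario 2: Approximate PF.** If $x_P<1/4$, tenant D leaves. If $x_P>1/4$, the other three leave. An arbitrarily small error can therefore destroy the core property.

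**Scenario 3: Approximate, then repair.** Here one can spot the two coalitions that have no slack and enforce their constraints. In general such coalitions are hard to find. Suppose tenant $i$ needs $(1+a_i,1-a_i)$ units of two resources per unit of utility, where $\sum_i a_i=0$ and each supply is $N$. PF gives everyone utility 1. A coalition $T$ can match this exactly when $\sum_{i\in T}a_i=0$, which is a subset-sum condition.

The core is thus defined by exponentially many nonconvex conditions, some of them hidden equalities, and its one canonical point is irrational. This leads to our question.

> *Can an allocation that is exactly in the core be computed efficiently, and how much harder is this than maximizing welfare?*

### Our Contributions

- In Section 3, we compute an exact core allocation in polynomial time from an exact welfare oracle, for rational utilities and tenant weights (Theorem 1). To our knowledge, no such algorithm was known even for an explicit table of 0/1 utilities. We also compute an exact weak-core allocation for divisible views with additive utilities (Theorem 2).

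- In Section 4, we consider explicit instances with equal weights. We reduce the core to $O(N^3)$ linear programs, even for real utilities (Theorem 3). The resulting allocation is supported by fewer than $2N$ price vectors, which together rule out every coalition. A converse reduction shows that the core and linear programming are equivalent with respect to strongly polynomial time (Theorem 4).

- In Section 5, we show that the PF allocation can simulate arithmetic circuits. Comparing a PF utility with a rational number is therefore PosSLP-hard (Theorem 5).

## 2 Fairness and Prices for a Single Batch

**Notation.** A configuration $S$ is a set of views that fits in the cache. It gives the utility vector $U(S)\in\mathbb R^N_{\ge0}$, and every tenant values some configuration positively. For a vector $x\ge0$ indexed by configurations, let $|x|=\sum_Sx_S$ and $U(x)=\sum_Sx_SU(S)$. An *allocation* has $|x|=1$.

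Tenant $i$ has weight $\beta_i>0$, with $\sum_i\beta_i=1$, and $\beta(T)=\sum_{i\in T}\beta_i$. We write $\circ$ for the coordinatewise product, $\mathbf 1_T$ for the indicator vector of $T$, and $\|\cdot\|$ for the Euclidean norm.

**Definition 1 ([1]).** A coalition $T$ *blocks* a utility vector $v$ if some $y\ge0$ with $|y|\le\beta(T)$ has $U_i(y)\ge v_i$ for all $i\in T$, with at least one inequality strict. An allocation $x$ is in the *core* if no coalition blocks $U(x)$.

The core implies Pareto efficiency and sharing incentive, by taking the grand coalition and the singletons.

**Prices.** The *price polytope* is
$$D=\{w\in\mathbb R^N_{\ge0}:\ w\cdot U(S)\le1\text{ for all }S\}.$$

**Lemma 1.** *If $w\in D$ is strictly positive and $\sum_{i\in T}w_iv_i\ge\beta(T)$, then $T$ does not block $v$.*

*Proof.* A blocking $y$ would satisfy $|y|\ge w\cdot U(y)>\sum_{i\in T}w_iv_i\ge\beta(T)$. ∎

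A PF allocation maximizes $\sum_i\beta_i\log U_i(x)$. Its utility vector $u^*$ is unique. The optimality conditions say that $w^*_i=\beta_i/u^*_i$ defines a point of $D$, so Lemma 1 puts PF in the core [1].

**Welfare maximization.** Given rational $w\ge0$, the oracle WELFARE$(w)$ returns a configuration maximizing $w\cdot U(S)$, together with its utility vector. As in [1], the oracle is exact. It is a separation oracle for $D$.

**Tools.** We use two consequences of the ellipsoid method [2, Chapters 4 and 6]. Both apply to a polytope with a separation oracle and a known bound on the bit length of its inequalities.

1. A linear program over it can be solved in oracle-polynomial time, together with a basic optimal dual solution on the oracle's inequalities.
2. A continuous concave function on it that is bounded by $2^{\mathrm{poly}}$ and efficiently computable to any precision can be maximized within $\epsilon$, in time polynomial in the input and $\log(1/\epsilon)$.

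We also use simultaneous Diophantine approximation.

**Lemma 2 ([3]).** *Let $0<\eta<1$ be rational and $Q=2^{n^2}(2/\eta)^n$. Given a rational vector $\hat z$ with $\|\hat z-z\|_\infty\le\eta/(2Q)$, where $z\in\mathbb R^n$, one can find in polynomial time $p\in\mathbb Z^n$ and an integer $1\le q\le Q$ with*
$$\|z-p/q\|_\infty\le\eta/q .$$

*Proof.* The algorithm of [3] finds $q\le Q$ and $p$ with $\|q\hat z-p\|_\infty\le\eta/2$. Also $q\|\hat z-z\|_\infty\le\eta/2$. ∎

## 3 Exactly Computing Core Allocations

### 3.1 The Randomized Core

We round $u^*$ to a vector whose error is much smaller than the reciprocal of its denominator. A blocking coalition must gain an amount comparable to that reciprocal, and such a gain would contradict proportional fairness. The algorithm never has to find the coalitions that lack slack.

**Theorem 1.** *Suppose every $U_i(S)$ and $\beta_i$ is a rational number of at most $L$ bits. Given $L$, WELFARE and a rational $\epsilon\in(0,1)$, one can compute a rational core allocation $x$ in time and oracle calls polynomial in $N$, $L$ and $\log(1/\epsilon)$. It uses at most $N$ configurations and satisfies $\|U(x)-u^*\|_\infty\le\epsilon$.*

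*Proof.* By Cramer's rule, there is a computable $\Delta=2^{\mathrm{poly}(N,L)}$ with the following properties.

- Each vertex of $D$, together with $\beta$, has a common denominator at most $\Delta$.
- $D\subseteq[0,\Delta]^N$, and $w^*_i\ge1/\Delta$ for all $i$.

Choose $\eta\le\min\{\epsilon,\,1/(2N\Delta^4)\}$.

*Rounding.* Every $w\in D$ satisfies $\sum_i\beta_iw_i/w_i^*=w\cdot u^*\le1$. Hence $w^*$ maximizes $\sum_i\beta_i\log w_i$ over $D\cap[1/\Delta,\Delta]^N$. This function is strongly concave there, with modulus at least $\Delta^{-3}$. The ellipsoid method therefore gives $w^*$, and hence $u^*$, to any polynomial number of bits. Lemma 2 then gives $v=p/q$ with
$$\|v-u^*\|_\infty\le\eta/q.$$

*No coalition blocks $v$.* Suppose $T$ blocks using $y$, with a strict gain for tenant $j$. Define the affine function
$$g(w)=\beta(T)-\sum_{i\in T}w_iv_i .$$
Every vertex $\omega$ of $D$ has $\omega\cdot U(y)\le\beta(T)$. Thus $g(\omega)\ge0$, and $g(\omega)>0$ if $\omega_j>0$. In the latter case $g(\omega)\ge1/(q\Delta)$, by the bound on denominators.

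So $g(w)\ge w_j/(q\Delta^2)$ holds at every vertex, and therefore on all of $D$. At $w^*$ this gives
$$\frac1{q\Delta^3}\le g(w^*)=\sum_{i\in T}w_i^*(u_i^*-v_i)\le\frac{N\Delta\eta}{q},$$
contradicting the choice of $\eta$.

*The vector $v$ is attainable.* Every vertex $\omega$ satisfies
$$\omega\cdot v\le\omega\cdot u^*+N\Delta\eta/q<1+1/(q\Delta),$$
and hence $\omega\cdot v\le1$. By duality,
$$\min\{|x|:\ x\ge0,\ U(x)\ge v\}=\max_{w\in D}w\cdot v\le1 .$$
The ellipsoid method finds a basic optimal $x$, which uses at most $N$ configurations. The grand coalition does not block $v$, so $U(x)=v$ and $|x|=1$. ∎

### 3.2 Divisible Views

If views can be cached in part, it is natural to endow tenants with space. View $j\in\{1,\dots,m\}$ has size $\kappa_j>0$, and tenant $i$ owns space $\beta_i>0$; we drop the normalization of $\beta$ in this subsection. An allocation caches $x_j\in[0,\kappa_j]$ of each view, with $\sum_jx_j\le\sum_i\beta_i$. It gives utilities $u_i(x)=\sum_ju_{ij}x_j$, where $u_{ij}\ge0$.

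An allocation is in the *weak core* if no nonempty coalition can make all its members strictly better off using its own space. This is the fractional core of participatory budgeting and committee elections [4, 5, 6].

**Theorem 2.** *For divisible views with additive utilities and rational data, a rational allocation in the weak core can be computed in polynomial time.*

*Proof.* Scale the data to integers, with every nonzero $u_{ij}$ at least 3, and discard views that nobody values. Let $C=\max_i\sum_ju_{ij}\kappa_j^2$. Coalition $T$ blocks $x$ exactly when
$$G_T(x)=\max\Big\{\min_{i\in T}\big(u_i(y)-u_i(x)\big):\ 0\le y\le\kappa,\ \sum_jy_j\le\beta(T)\Big\}$$
is positive.

*An almost stable point.* We use the convex program and equilibrium argument of Kroer and Peters [5], with an added quadratic term. There is a variable $b_{ij}\ge0$ for each $u_{ij}>0$, and $x_j=\sum_ib_{ij}$. For $0<\mu\le1/\max_j\kappa_j$, maximize the concave function
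$$\sum_{i,j}b_{ij}\log\frac{u_{ij}x_j}{b_{ij}}-\frac\mu2\sum_jx_j^2\quad\text{subject to}\quad\sum_jb_{ij}\le\beta_i,\quad x_j\le\kappa_j .$$
Let $x^*$ be the optimal $x$, and let $\alpha_i,\gamma_j\ge0$ be Lagrange multipliers. Put
$$\pi_{ij}=u_{ij}e^{-\alpha_i-\gamma_j-\mu x_j^*}.$$
For fixed $x_j$, the part of the Lagrangian belonging to view $j$ is maximized by $b_{ij}\propto u_{ij}e^{-\alpha_i}$. Its value is then $x_j(\log\sum_iu_{ij}e^{-\alpha_i}-\gamma_j)-\mu x_j^2/2$. Maximizing over $x_j\ge0$ shows that $\sum_i\pi_{ij}\le1$ and $b_{ij}=\pi_{ij}x_j^*$.

Suppose $0\le y\le\kappa$ and $u_i(y)>u_i(x^*)+\mu C$. If $\alpha_i=0$, then $\pi_{ij}\le1$ forces $\gamma_j>0$ for every view that $i$ values. All those views are then fully cached, so $i$ cannot gain. Hence $\alpha_i>0$ and $\sum_j\pi_{ij}x^*_j=\beta_i$. Since $\gamma_j>0$ implies $y_j\le x_j^*$,
$$\sum_j\pi_{ij}(y_j-x^*_j)\ge e^{-\alpha_i}\sum_ju_{ij}e^{-\mu x_j^*}(y_j-x_j^*)\ge e^{-\alpha_i}\big(u_i(y)-u_i(x^*)-\mu C\big)>0 .$$
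If this held for all $i\in T$, summing would give $\sum_jy_j>\beta(T)$. Thus $G_T(x^*)\le\mu C$ for every $T$.

*Rounding.* $G_T$ is the value of a linear program with an integer matrix. So there is a $\Delta=2^{\mathrm{poly}}$, independent of $T$, such that $G_T(p/q)>0$ implies $G_T(p/q)\ge1/(q\Delta)$.

Take $\eta=1/(3mC\Delta)$, let $Q$ be as in Lemma 2, and take $\mu=\eta/Q$. The objective is strongly concave in $x$, so the ellipsoid method approximates $x^*$ well enough for Lemma 2. The resulting $x=p/q$ satisfies
$$G_T(x)\le\mu C+C\eta/q<1/(q\Delta),$$
so no coalition blocks it. Each feasibility constraint has integer data and is violated by at most $m\eta/q<1/q$. Hence none is violated. ∎

### 3.3 Discussion

With one tenant, finding a core allocation is exact utility maximization. The oracle in Theorem 1 therefore cannot be replaced by one with a fixed approximation ratio. When utilities are additive over indivisible views of integer size, WELFARE is a knapsack problem. Dynamic programming then makes the whole algorithm polynomial in the input length and the cache size.

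The rounded vector also inherits every inequality $a\cdot u^*\le c$ with integer data and $\|a\|_1<1/\eta$. Consider multi-resource allocation with equal weights, where tenant $i$ needs $d_{ij}$ of resource $j$ per unit of utility [7]. The configurations are the vertices of the polytope of feasible utilities, and WELFARE is a linear program.

In that model PF is envy-free: for all $i,k$, some resource $j$ with $d_{ij}>0$ has $u_k^*d_{kj}\le u_i^*d_{ij}$. With a small enough $\eta$, Theorem 1 gives a rational allocation that is exactly envy-free and exactly in the core.

## 4 Core Allocations and Linear Programming

The precision used in Section 3 grows with the bit length of the utilities. We now remove this dependence, given a linear programming subroutine.

Throughout this section, $N\ge2$, the weights are equal, and the $M$ configurations are listed explicitly. We scale all probabilities by $N$. An allocation then has $|x|=N$, and coalition $T$ has endowment $|T|$.

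**Theorem 3.** *For real utilities, a core allocation $x$ can be computed with $O(N^3)$ linear programs of dimension $\mathrm{poly}(N,M)$, and $\mathrm{poly}(N,M)$ further arithmetic operations and comparisons. The algorithm also returns fewer than $2N$ strictly positive vectors in $D$. For every coalition $T$, one of them, $z$, satisfies $\sum_{i\in T}z_iU_i(x)\ge|T|$.*

We maintain a subspace containing the indicator vectors of all coalitions that might still block. One linear program tries to satisfy all of these coalitions at once. If it fails, it exposes a second price vector. We use the difference between the prices to protect the coalitions on both sides of an integer hyperplane, and the subspace loses a dimension.

### 4.1 Complementary Pairs

Call $(x,w)$ a *pair* if $x\ge0$ and $w\cdot U(S)\le1$ for all $S$, with equality whenever $x_S>0$. Its utility vector is $v=U(x)$ and its *spending* is $b=w\circ v$. Note that $w\cdot v=|x|$.

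For two pairs, $w'\cdot v\le w\cdot v$ and $w\cdot v'\le w'\cdot v'$. Therefore
$$0\le(w'-w)\cdot v'\le(w'-w)\cdot(v'-v).\tag{1}$$

**Lemma 3.** *If two pairs have $b_i,b_i'\ge1/2$ for all $i$, then $\|\log v'-\log v\|$ and $\|\log w'-\log w\|$ are at most $2\|b'-b\|$.*

*Proof.* Let $t_i=\sqrt{w_iv_i'/(w_i'v_i)}$. Since $t+1/t-2\ge\log^2t$,
$$\begin{aligned}(w_i'-w_i)(v_i'-v_i)&=\big(\sqrt{b_i'}-\sqrt{b_i}\big)^2-\sqrt{b_ib_i'}\,(t_i+1/t_i-2)\\&\le\tfrac12(b_i'-b_i)^2-\tfrac12\log^2t_i.\end{aligned}\tag{2}$$
By (1), $\|\log t\|\le\|b'-b\|$. The two vectors in the statement equal $\frac12(\log b'-\log b)\pm\log t$, and $\|\log b'-\log b\|\le2\|b'-b\|$. ∎

**The grid program.** To find a pair whose spending is close to a target $c>0$, choose for each $i$ an interval $[l_i,h_i]$ with $l_i>0$. Cut it into pieces of length $\tau$. Let $f_i$ be a continuous concave function with slope

- $c_i/l_i$ to the left of $l_i$,
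- $c_i/g$ on the piece with right endpoint $g$, and
- $0$ to the right of $h_i$.

Maximizing $\sum_if_i(U_i(x))-|x|$ over $x\ge0$ is a linear program. Its primal and dual solutions form a pair $(x',w')$ in which $w_i'$ is a supergradient of $f_i$ at $v_i'$. Thus $w'\ge0$ and $b'\le c$. Moreover,
$$l_i\le v_i'<h_i\quad\Longrightarrow\quad0\le c_i-b_i'\le c_i\tau/l_i.\tag{3}$$

**Initialization.** Scale each tenant's largest utility to 1. Solve the grid program with $c=\mathbf1$, intervals $[1/2,N+1]$ and $\tau=1/(200N)$. Since $w'\in D$, we have $w_i'\le1$, which forces $v_i'\ge1/2$. Also $v_i'\le|x'|=\sum_jb_j'\le N$. By (3), $\|b'-\mathbf1\|_1\le1/100$.

Rescale the utilities once more so that $v'=\mathbf1$. Rescaling does not change the core. By Lemma 3, every pair with $\|b-\mathbf1\|\le1/25$ now has $v,w\in[0.8,1.2]^N$. Any two such pairs satisfy
$$\|v'-v\|,\ \|w'-w\|\le3\|b'-b\|.\tag{4}$$

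**Lemma 4.** *Let $\|c-\mathbf1\|\le1/100$ and $0<\delta\le1/100$. Given a pair with $\|b-c\|\le\delta$, one linear program yields a pair with $\|b'-c\|\le0.4\,\delta$.*

*Proof.* Use the intervals $[v_i-10\delta,\,v_i+10\delta]$ and $\tau=\delta/(4N)$. By (3), coordinates with $l_i\le v_i'<h_i$ have $|b_i'-c_i|\le0.4\,\delta/N$. By (2), together they contribute at most $\frac12(1.4\,\delta)^2<\delta^2$ to $(w'-w)\cdot(v'-v)$.

If $v_i'\ge v_i+10\delta$, then
$$w_i-w_i'\ge w_i-\frac{b_i+\delta}{v_i+10\delta}=\frac{(10w_i-1)\delta}{v_i+10\delta}\ge5\delta .$$
Similarly, $v_i'<v_i-10\delta$ gives $w_i'-w_i\ge5\delta$. Each such coordinate contributes at most $-50\delta^2$, so by (1) there are none. ∎

The procedure REFINE$(c,\delta')$ starts from the current pair with $\delta=\max\{\|b-c\|_1,2\delta'\}$. It applies Lemma 4 and halves $\delta$, repeating until $\delta\le\delta'$. The resulting spending is within $\delta'$ of $c$.

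### 4.2 Eliminating Coalitions

Let $Q=2^{N^2}(8N)^N$. We write $A\lesssim B$ if $A\le N^{C}B$ for an absolute constant $C$. Let $\theta=2^{-c_0N^2}$, where the integer constant $c_0$ is large enough that $\theta Q^2N^C<1$ for each of the finitely many exponents $C$ needed below. These exponents do not depend on $c_0$.

The algorithm maintains a pair $(x,w)$, a scale $s>0$, a list of prices in $D\cap[0.8,1.2]^N$, and a subspace $\Lambda$ containing $\mathbf1$. Let $\Pi$ be the orthogonal projection onto $\Lambda$. The invariants are:

- **(I1)** $\|\Pi(b-\mathbf1)\|\le\theta s$.
- **(I2)** If $\mathbf1_T\notin\Lambda$, some listed price $z$ has $\sum_{i\in T}z_iv_i\ge|T|+s/\theta$.
- **(I3)** $\|b-\mathbf1\|+s/\theta\le\theta$.

**Algorithm 1.** Initialize as above and run REFINE$(\mathbf1,\theta^5)$. Set $\Lambda=\mathbb R^N$ and $s=\theta^3$, with an empty list. Then repeat:

1. Writing $v'=U(x')$ and $e=\Pi(w\circ v'-\mathbf1)$, solve
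$$\min\ |x'|-w\cdot v'+s\|e\|_1\quad\text{subject to}\quad x'\ge0,\quad\|v'-v\|_\infty\le s.\tag{5}$$
2. If $e=0$ and $(x',w)$ is a pair, add $w$ to the list and return $x'$.
3. Otherwise take $w'$ and $\lambda$ from Lemma 5, and put $\rho=\|\lambda\|_\infty$. From $(x',w')$, run REFINE$(b'-\Pi(b'-\mathbf1),\ \theta\rho)$ to obtain $(x'',w'')$.
4. Choose $z\in\{w,w'\}$ to maximize $\sigma=\|r\|_\infty$, where $r=\Pi(z\circ v''-\mathbf1)$.
5. By Lemma 2, find $p\in\mathbb Z^N$ and $1\le q\le Q$ with $\|qr/\sigma-p\|_\infty\le1/(4N)$.
6. From $(x'',w'')$, run REFINE$(b''-\Pi(b''-\mathbf1)-\theta\sigma p,\ \theta^5\sigma)$ to obtain $(x^+,w^+)$.
7. Add $z$ and $w^+$ to the list. Continue with $(x^+,w^+)$, $\Lambda^+=\Lambda\cap p^\perp$ and $s^+=\theta^3\sigma$.

The invariants hold initially. Program (5) is feasible at $x'=x$ and has a nonnegative objective, so it has an optimum.

**Lemma 5.** *The dual solution of (5) gives a pair $(x',w')$ with $w'=w+w\circ\lambda+\mu$, where*
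$$\lambda\in\Lambda,\qquad\|\lambda\|\le s\sqrt N,\qquad\lambda\cdot e=-s\|e\|_1,\qquad\|e\|_1+\|\mu\|_1\le\theta\|\lambda\| .$$

*Proof.* The optimality conditions give a pair of this form. Here $\lambda=-s\Pi\zeta$ for a subgradient $\zeta$ of $\|\cdot\|_1$ at $e$, and $-\mu$ is an outward normal to the box at $v'$. This gives the first three claims, and also $\mu\cdot(v'-v)=-s\|\mu\|_1$. By (1) and (I1),
$$0\le(w'-w)\cdot(v'-v)=\lambda\cdot e-\lambda\cdot\Pi(b-\mathbf1)-s\|\mu\|_1\le s\big(\theta\|\lambda\|-\|e\|_1-\|\mu\|_1\big).\qquad∎$$

If $\lambda=0$, then $e=\mu=0$ and Step 2 stops. Otherwise the error $e$ is small relative to $\rho$, however small $\rho$ is. This is why the number of steps does not depend on the utilities.

**Lemma 6.** *In an iteration that does not stop, $\rho/3\le\sigma\lesssim\rho\lesssim s$, and $\Lambda^+$ is a proper subspace of $\Lambda$ containing $\mathbf1$.*

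*Proof.* Lemma 5 gives $\|w'-w\|\lesssim\rho\lesssim s$. Hence $\|b'-b\|\lesssim s$ and
$$\|\Pi(b'-\mathbf1)\|=\|e+\Pi((w'-w)\circ v')\|\lesssim\rho .$$
By (I3), all spendings and targets in Step 3 are at distance $\lesssim\theta$ from $\mathbf1$. So Lemma 4 and (4) apply, and give
$$\|v''-v'\|,\ \|w''-w'\|\lesssim\rho,\qquad\|\Pi(b''-\mathbf1)\|\le\theta\rho.\tag{6}$$

Both candidates for $r$ therefore have norm $\lesssim\rho$. Their difference is
$$\Pi((w'-w)\circ v'')=\lambda+\Pi\big((w\circ v''-\mathbf1)\circ\lambda+\mu\circ v''\big).$$
The last term has norm $\lesssim\theta\rho$, because $\|w\circ v''-\mathbf1\|\lesssim\theta$ and $\|\mu\|\lesssim\theta\rho$. Hence $\sigma\ge\rho/3$.

Since $\mathbf1\in\Lambda$,
$$r\cdot\mathbf1=(z-w'')\cdot v''+\Pi(b''-\mathbf1)\cdot\mathbf1 .$$
Apply (1) to $(x'',w'')$ and the pair whose price is $z$. Their prices differ by $\lesssim\rho$ and their utilities by $\lesssim s$, so the first term has magnitude $\lesssim\rho s$. Together with (6) and $s\le\theta$, this gives $|r\cdot\mathbf1|\lesssim\theta\sigma$. Thus
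$$|p\cdot\mathbf1|\le q|r\cdot\mathbf1|/\sigma+1/4<1,$$
and the integer $p\cdot\mathbf1$ is zero.

Finally, $r\in\Lambda$ and $p\cdot r\ge q\|r\|^2/\sigma-\|r\|_1/(4N)\ge3\sigma/4>0$. So $r\notin\Lambda^+$. ∎

**Lemma 7.** *An iteration that does not stop preserves (I1)–(I3).*

*Proof.* Let $c$ be the target in Step 6. Since $\|p\|_\infty\le Q$, (6) gives $\|c-b''\|\lesssim\theta Q\sigma$. So Lemma 4 and (4) apply again, and
$$\|v^+-v''\|\lesssim\theta Q\sigma,\qquad\|v^+-v\|,\ \|b^+-b\|\lesssim s.\tag{7}$$
Since $s^+/\theta=\theta^2\sigma\le s$, this proves (I3).

We have $\Pi(c-\mathbf1)=-\theta\sigma\Pi p$. So $c-\mathbf1$ is orthogonal to $\Lambda^+$, and the precision $\theta^5\sigma$ gives (I1).

For (I2), we need a surplus of $\theta^2\sigma$ whenever $\mathbf1_T\notin\Lambda^+$. There are three cases.

*Case 1: $\mathbf1_T\notin\Lambda$.* The old surplus was at least $s/\theta$. By (7), it falls by $\lesssim s$.

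*Case 2: $\mathbf1_T\in\Lambda$ and $p\cdot\mathbf1_T\ge1$.* Use the price $z$. By Step 5,
$$\sum_{i\in T}z_iv_i''-|T|=r\cdot\mathbf1_T\ge\frac{3\sigma}{4Q}.$$
Passing to $v^+$ loses $\lesssim\theta Q\sigma$, which leaves more than $\theta^2\sigma$.

*Case 3: $\mathbf1_T\in\Lambda$ and $p\cdot\mathbf1_T\le-1$.* Use the price $w^+$. Since $(c-\mathbf1)\cdot\mathbf1_T=-\theta\sigma\,p\cdot\mathbf1_T$,
$$\sum_{i\in T}w_i^+v_i^+-|T|\ge\theta\sigma-\sqrt N\theta^5\sigma\ge\theta^2\sigma.\qquad∎$$

**Proof of Theorem 3.** By Lemma 6, the algorithm stops within $N$ iterations, having listed at most $2N-1$ prices.

At that point $e=0$, so $\sum_{i\in T}w_iv_i'=|T|$ whenever $\mathbf1_T\in\Lambda$. In particular, $|x'|=w\cdot v'=N$. Every other coalition keeps a positive surplus, by (I2) and $\|v'-v\|_\infty\le s$. By Lemma 1, $x'$ is in the core.

Each call to REFINE uses $O(\log(1/\theta))=O(N^2)$ linear programs, for a total of $O(N^3)$. Step 5 needs only $O(N^2)$ bits of each coordinate of $r/\sigma\in[-1,1]^N$. Binary search finds these bits, so the step takes $\mathrm{poly}(N)$ operations. ∎

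### 4.3 Strongly Polynomial Equivalence

We call an algorithm on rational inputs *strongly polynomial* if its number of operations is polynomial in the number of input integers, and all intermediate numbers have polynomial bit length. The operations are $+,-,\times,\div$, comparison and rounding down.

**Theorem 4.** *For explicitly listed configurations and equal weights, a core allocation can be computed in strongly polynomial time if and only if linear programs can be solved in strongly polynomial time.*

*Proof. From linear programming to the core.* It remains to keep the numbers in Algorithm 1 short. Below, "poly" without arguments means polynomial in the input length. After initialization, all utilities are at most 2 and $D\subseteq[0,N]^N$.

After each use of Lemma 4, take $K=\lceil30N(M+N^2)/\delta\rceil$ and trim the pair as follows.

- Round $x$ down to multiples of $1/K$.
- Write $w$ as a convex combination of at most $N+1$ vertices of the smallest face of $D$ containing it. Round the coefficients to nonnegative multiples of $1/K$ with sum 1.

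The result is still a pair. Its spending changes by at most $\delta/10$, so REFINE still halves the error. Also replace $s^+$ by $1/\lceil1/s^+\rceil$. This lowers it by a factor of at most 2, which preserves the invariants.

Each iteration now starts with numbers of length $\mathrm{poly}+O(\log(1/s))$, and it nests only a constant number of untrimmed computations. So it suffices to bound $\log(1/s)$.

By the trimming, every nonzero slack $1-w\cdot U(S)$ is at least $s/2^{\mathrm{poly}}$. Suppose Step 2 does not stop. If $e\ne0$, then $\lambda\cdot e=-s\|e\|_1$ gives $\rho\ge s$. Otherwise some configuration is slack at $w$ and tight at $w'$, so $\rho\ge s/2^{\mathrm{poly}}$. In both cases $s^+\ge s/2^{\mathrm{poly}}$. Hence $\log(1/s)$ stays polynomial over $N$ iterations.

*From the core to linear programming.* By duality, self-reduction and the standard bound on basic solutions [8, Chapter 10], linear programming reduces in strongly polynomial time to the following question. Given an integer matrix $B$ with $N\ge2$ rows, is
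$$\nu=\min\Big\{\max_i(By)_i:\ y\ge0,\ |y|=1\Big\}$$
at most 0?

Let $K=1+\max|B_{ij}|$ and $\Gamma=(N+1)!\,K^{N+1}$. If $\nu>0$, then $\nu\ge1/\Gamma$. Put $A_{ij}=B_{ij}+K\ge1$, so that
$$\mathrm{opt}:=\max\{|y|:\ y\ge0,\ Ay\le\mathbf1\}=1/(K+\nu).$$

Let $\eta=1/(3K\Gamma)$ and $a_j=\sum_iA_{ij}$. Give each tenant a private configuration, worth 1 to that tenant and 0 to the others. For each column $A_j$, add a shared configuration with utility vector $A_j/(a_j-\eta)$.

Take a core allocation $x$ with utilities $v$, and put $y_j=x_j/(a_j-\eta)$ for the shared configurations. Then $|y|\le2$ and $\sum_iv_i=N+\eta|y|$. Sharing incentive gives $v\ge\mathbf1$. Hence $Ay\le v\le(1+2\eta)\mathbf1$, and $|y|\le(1+2\eta)\,\mathrm{opt}$.

Conversely, an optimal packing solution, completed with private configurations, attains $v$ using total mass $\sum_iv_i-\eta\,\mathrm{opt}$. By Pareto efficiency this is at least $N$, so $|y|\ge\mathrm{opt}$. By the choice of $\eta$, we have $\nu\le0$ if and only if $|y|\ge1/K$. ∎

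The second reduction uses only sharing incentive and Pareto efficiency. In this sense, satisfying all coalitions is no harder than satisfying the singletons and the grand coalition.

## 5 Hardness of Exact Proportional Fairness

PosSLP asks whether an integer, given by a program of additions, subtractions and multiplications starting from 1, is positive. No polynomial-time algorithm is known for it. Such an algorithm would also decide inequalities between sums of square roots [9].

**Theorem 5.** *Deciding whether a given tenant's PF utility exceeds 1 is PosSLP-hard. This holds for equal weights, explicitly listed rational utilities and a cache that holds one view.*

*Proof.* **Layers of squares.** Replace the program's output $a$ by $2a-1$, so that it is nonzero. Let $K$ be the number of instructions.

We simulate the program in $K$ layers. Each variable is the square of a linear form in the previous layer. Layer 0 holds the constant 1. Layer $k$ holds $1^2$ and, for each of the first $k$ program values, two squares whose difference is four times that value. For products use $4ab=(a+b)^2-(a-b)^2$. For sums, differences and copies, use the same identity with $b=1$.

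After division by 3, each form has at most five variables, coefficients in $\frac1{12}\mathbb Z$, and $\ell_1$-norm at most 1. For any integer $C\ge2$, consider
$$z^0=1,\qquad z^k_j=\ell_{k,j}(z^{k-1})^2/C.\tag{8}$$
Each layer is a positive multiple of the original one. So a form $\ell_{\rm out}(z^K)$ has the sign of the output. If $d$ is a common denominator of one layer, then $144Cd^2$ is one for the next. Hence
$$|\ell_{\rm out}(z^K)|\ge(144C)^{-2^K}.\tag{9}$$

**The instance.** Prepend $K$ layers that each square a single variable. Denote the variables of layers $1,\dots,2K$ by $y=(y^1,\dots,y^{2K})\in\mathbb R^n$. Layer 0 is now a small constant $\tau>0$, chosen below.

For each variable $y_j$, with form $\ell_j$, create four tenants with utilities
$$1+y_j+\ell_j,\qquad1+y_j-\ell_j,\qquad1-y_j,\qquad1-y_j .$$
Also create two tenants with utilities $1\pm m$ for each form $m$ in a list of *padding forms*. Each padding form uses a single layer, and the list contains $\ell_{\rm out}$. Choose the list so that
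$$\sum_{j\text{ in layers}\ge2}\ell_j^2+\sum_mm^2=(C-2)\|y\|^2\tag{10}$$
for a polynomially bounded integer $C$. To do this, add all other sign patterns of every form, which cancels the cross terms. Then add copies of $y_j/12$ to equalize the diagonal.

There are $2n$ views, corresponding to the points $y=\pm\frac12e_j$ on the coordinate axes. Their utilities are positive. Allocations realize exactly the points with $\|y\|_1\le1/2$. Up to a positive factor, the PF objective is
$$F(y)=\sum_j\Big[2\log(1-y_j^2)+\log\Big(1-\frac{\ell_j^2}{(1+y_j)^2}\Big)\Big]+\sum_m\log(1-m^2).$$

**The optimum.** Let $y$ maximize $F$ on the bounded open set where all utilities are positive. We have $F(y)\le-2\|y\|^2$ and $F(0)=\log(1-\tau^2)\ge-2\tau^2$. So $\|y\|\le\tau$. For $\tau\le1/(4n)$, this point is realized by an allocation and is the PF solution.

The derivative of the $j$th bracket with respect to $y_j$ is
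$$-4y_j+2\ell_j^2+O(|y_j|^3+|y_j|\ell_j^2+\ell_j^4).$$
With respect to $\ell_j$ it is $-2\ell_j+O(|y_j\ell_j|+|\ell_j|^3)$. A padding term has derivative $-2m+O(|m|^3)$.

Put $t_k=\|y^k\|_\infty$, with $t_0=\tau$ and $t_{2K+1}=0$. By (10), stationarity at a variable $j$ in layer $k$ gives
$$|y_j-\ell_j^2/C|\le H\,(t_k^3+t_kt_{k+1}+t_kt_{k-1}^2+t_{k-1}^4),$$
where $H\ge1$ is a polynomially bounded integer independent of $\tau$.

Set $\tau=1/(1000\,CHKn)$. All $t_k$ are at most $\tau$, so
$$t_k\le t_{k-1}^2/C+3H\tau t_k+H\tau^2t_{k-1}^2 .$$
It follows that
$$t_k\le t_{k-1}^2,\qquad|y_j-\ell_j^2/C|\le4Ht_{k-1}^4.\tag{11}$$

**Reading the output.** By (11), the variables of the first $K$ layers are positive, and $\epsilon:=y^K\le\tau^{2^K}$.

The vectors $\hat y^k=y^{K+k}/\epsilon^{2^k}$ lie in the unit $\ell_\infty$ ball, with $\hat y^0=1$. By (11), they satisfy (8) with error at most $4H\epsilon^2$ per layer. The map in (8) is 1-Lipschitz on that ball, so
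$$\|\hat y^K-z^K\|_\infty\le4HK\epsilon^2<(144C)^{-2^K}.$$
By (9), the tenant with utility $1+\ell_{\rm out}$ receives more than 1 exactly when the program's output is positive. ∎

## 6 Related Work

**Fair sharing of public goods.** The model and the welfare oracle come from [1]. Fain, Goel and Munagala [4] studied the core of participatory budgeting, and Aziz, Bogomolnaia and Moulin [10] studied it for 0/1 utilities. Brandl et al. [11] point out that irrationality prevents exact computation of the Nash rule, which is PF.

Suzuki and Vollen [6] gave polynomial-time rules for a relaxation of the fractional core. The closest algorithmic result is that of Kroer and Peters [5], whose convex program gives Lindahl equilibria with funding caps and underlies Theorem 2. Hartman et al. [12] reduce leximin fairness to welfare maximization, but leximin need not lie in the core.

**Exact solutions of markets and games.** Scarf's method [13] for cores works with all coalitions. Owen [14] obtains a core point of a linear production game from one dual solution, but needs transferable utility. Linear Fisher markets have rational equilibria and a strongly polynomial algorithm [15]. With fixed-proportion demands, equilibria can be irrational [16].

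**Techniques.** Preserving short linear inequalities by Diophantine rounding is a technique of Grötschel, Lovász and Schrijver [2]. Jain [17] used such rounding to compute exact equilibria of linear exchange markets. Section 3 applies it to a nonconvex set whose known equilibrium point is irrational.

Frank and Tardos [18] used repeated Diophantine approximation to remove the dependence on bit length from combinatorial optimization. Step 5 of Algorithm 1 borrows their step, and applies it to price residuals that emerge as the allocation changes.

Simulating circuits with very small numbers obtained by repeated squaring appears in the work of Etessami and Yannakakis [19] on Nash equilibria. Tarasov and Vyalyi [20] proved hardness of the same kind for semidefinite programming.

## 7 Conclusion

Exact welfare maximization is enough to compute an exact core allocation, even though exact questions about proportional fairness are PosSLP-hard. For explicit instances with equal weights, the core is equivalent to linear programming with respect to strongly polynomial time.

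These are complexity results. The algorithms use high-precision arithmetic and have not been evaluated in a system. It remains open whether Theorems 3 and 4 extend to arbitrary tenant weights, and whether lattice reduction can be avoided.
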